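# The Sharp Sample Complexity of Condorcet Winner Testification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Condorcet winner (CW) testification, a learner compares $m$ arms whose winning probabilities differ from $1/2$ by more than $h$, and has to name the CW or report that there is none. Haddenhorst, Bengs, Brandt and Hüllermeier determined the sample complexity of this task up to logarithmic factors. We determine its leading constant and its lower-order terms. Let $\kappa$ be the Kullback–Leibler divergence between $\mathrm{Ber}(1/2+h)$ and $\mathrm{Ber}(1/2-h)$. The smallest budget of duels that permits error probability $\gamma$ is
$$\frac m\kappa\Big(\ln\frac1\gamma+\ln\ln\frac1\gamma+\ln 4+o(1)+O(h)\Big)$$
as $\gamma\to0$ with $\ln(1/\gamma)=o(\sqrt m)$. If only the expected number of duels is limited, the answer is $(m/\kappa)(\ln(1/\gamma)+\Theta(1))$. The iterated logarithm also disappears if a CW is promised to exist. These expansions follow from non-asymptotic bounds that hold for every number of arms and for unequal error probabilities.

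## 1 INTRODUCTION

In the dueling bandits problem, a learner repeatedly selects two arms and observes which of them wins a noisy comparison. A common goal is to find the Condorcet winner, the arm that beats each other arm with probability above $1/2$. Such an arm need not exist. Haddenhorst et al. [2021a] therefore introduced *testification*, in which the learner must return the CW if there is one and report its absence otherwise.

For $m$ arms, gaps larger than $h$ and error probability $\gamma$, they proved that $\Omega(mh^{-2}\ln\gamma^{-1})$ duels are needed in expectation. Their algorithm uses $O(mh^{-2}\ln(m/\gamma))$ duels in expectation. The $\ln m$ can be removed with known tools, by following a noisy knockout tournament with a noisy OR computation [Feige et al., 1994]. This settles the order of growth. It does not say what the test costs, since identification alone has the same order.

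We answer this question, both for algorithms with a budget that may never be exceeded and for algorithms judged by their expected number of duels. In units of $m/\kappa$ duels, and in the regime stated in the abstract, the results are as follows.

- With a budget, identification costs $\ln(1/\gamma)+\ln4$, and testing adds $\ln\ln(1/\gamma)$. Both statements are exact up to $o(1)+O(h)$.
- In expectation, testification costs $\ln(1/\gamma)$ plus a bounded term, which is at least $\ln4-o(1)$.

After fixing the setting (Section 3), we state the lower bounds (Section 4). We then construct an algorithm that attains them (Section 5) and compare testification with identification (Section 6). The proofs are in the appendices.

## 2 RELATED WORK

The closest work is that of Haddenhorst et al. [2021a]. Besides the bounds above, they use the theory of Degenne and Koolen [2019] to obtain the leading term of the expected sample complexity for a fixed instance as $\gamma\to0$. That limit gives no control of lower-order terms or of growing $m$.

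Under the promise that a CW exists, identification has been studied by Karnin [2016], Haddenhorst et al. [2021b], Maiti et al. [2024], Wang and Ding [2026] and Saad et al. [2026], with bounds up to constant or logarithmic factors. Saad et al. show that heterogeneous gaps can separate the expectation of the sample complexity from its quantiles. The separation found here occurs when all gaps are equal, and it is caused by the test.

In noisy computing, Feige et al. [1994] showed that $O(mh^{-2}\ln\gamma^{-1})$ queries suffice for the OR of $m$ bits and for the maximum of $m$ totally ordered elements. Zhu et al. [2023a,b] sharpened the expected query complexity of both problems to $(1+o(1))m\ln(1/\gamma)/\kappa$. Gu et al. [2025] found leading constants for threshold functions. These are first-order results, and they do not cover cyclic preferences.

Several of our tools come from this literature. Our matches are the sequential probability ratio tests of Wald [1945]; unequal thresholds are also used by Gu et al. [2025]. Knockout tournaments with increasing confidence are due to Feige et al. [1994], and Zhu et al. [2023a] combine them with sequential tests. Lowering the likelihoods of many alternatives in step is a classical idea in sequential search [Zigangirov, 1966]. Retaining a champion until it loses is the principle of the Winner Stays algorithm [Chen and Frazier, 2017].

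## 3 THE DUELING BANDITS PROBLEM

The arms are $[m]=\{1,\dots,m\}$, where $m\ge2$. A preference relation is a matrix $\mathbf Q=(q_{i,j})\in[0,1]^{m\times m}$ with $q_{i,j}+q_{j,i}=1$. In each time step the learner selects two distinct arms $i,j$, possibly at random. Arm $i$ wins the duel with probability $q_{i,j}$, independently of the past.

We call $i$ *better* than $j$, and $j$ *worse* than $i$, if $q_{i,j}>1/2$. A CW is an arm that is better than all others. The class $\mathcal Q_m^h$ consists of the relations with $|q_{i,j}-1/2|>h$ for all $i\ne j$. We write
$$\lambda=\ln\frac{1+2h}{1-2h},\qquad \kappa=2h\lambda .$$
Thus $\kappa=d_{\rm KL}(1/2+h,1/2-h)$, where $d_{\rm KL}$ is the Bernoulli Kullback–Leibler divergence. As $h\to0$, we have $\lambda\sim4h$ and $\kappa\sim8h^2$.

**Conventions.** We fix arbitrary $h_0\in(0,1/2)$ and $\varepsilon\in(0,1/4]$ and assume $h<h_0$. The letter $c$ denotes absolute constants, and $C$ denotes constants depending only on $\varepsilon$ and $h_0$. Their values may change between occurrences. In particular, $\lambda\le C$ and $\lambda^2\le C\kappa$. "Sufficiently small" means below a positive threshold depending only on $\varepsilon$ and $h_0$.

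## 4 THE CW TESTIFICATION PROBLEM

An algorithm stops after an almost surely finite number $T$ of duels and returns a decision $\mathbf D\in[m]\cup\{\neg\mathrm{CW}\}$. Following Haddenhorst et al. [2021a], we say that it *solves* $\mathcal P^{m,h,\alpha,\beta}$ if the following hold for all $\mathbf Q\in\mathcal Q_m^h$:

- if $\mathbf Q$ has a CW $i^*$, then $\mathbb P_{\mathbf Q}(\mathbf D=i^*)\ge1-\alpha$;
- if $\mathbf Q$ has no CW, then $\mathbb P_{\mathbf Q}(\mathbf D=\neg\mathrm{CW})\ge1-\beta$.

Let $N_{\exp}(\alpha,\beta)$ be the infimum of $\sup_{\mathbf Q\in\mathcal Q_m^h}\mathbb E_{\mathbf Q}T$ over all solutions. Let $N_{\max}(\alpha,\beta)$ be the least $N$ such that some solution has $T\le N$ almost surely on every $\mathbf Q\in\mathcal Q_m^h$. Clearly $N_{\exp}\le N_{\max}$. The budget is governed by
$$\Lambda=\ln\max\Big\{\frac4\alpha,\ \frac{4\ln(1/\alpha)}{\beta}\Big\}.$$

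**Theorem 4.1.** *For all $m\ge2$, $h\in(0,h_0)$, $\beta\in(0,1]$ and sufficiently small $\alpha$,*
$$\frac\kappa m N_{\max}(\alpha,\beta)\ge\Lambda-\varepsilon-\frac{C\Lambda}{\sqrt m},\tag{1}$$
$$\frac\kappa m N_{\exp}(\alpha,\beta)\ge\max\Big\{\ln\frac4\alpha,\ (1-\alpha)\ln\frac1\beta-1\Big\}-\varepsilon-\frac{C\Lambda}{\sqrt m}.\tag{2}$$

Informally, the two terms in $\Lambda$ arise as follows. Plant a CW in a uniformly random tournament. We show that after $mt/\kappa$ duels it is still unnoticed with probability at least about $4e^{-t}$. This gives the first term.

Now let the budget be $mB/\kappa$. A CW noticed at time $t$ can only be examined for the remaining time $B-t$. A single hidden defeat would escape this examination with probability about $e^{-(B-t)}$. The learner has to accept arms noticed as late as $t\approx\ln(1/\alpha)$, and so
$$\beta\gtrsim\int_0^{\ln(1/\alpha)}4e^{-t}e^{-(B-t)}\,dt=4e^{-B}\ln(1/\alpha).$$
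Appendix A contains the proof.

## 5 OPTIMAL TESTIFICATION

### 5.1 NAÏVE APPROACHES

Identifying a candidate and then verifying it takes about $(m/\kappa)(\ln\alpha^{-1}+\ln\beta^{-1})$ duels. For $\alpha=\beta$ this is twice the lower bound. To meet Theorem 4.1 we need four properties.

1. The search must achieve the miss probability $4e^{-t}$ at all large times $t$ simultaneously.
2. Duels spent on verifying a candidate must also advance the search.
3. An arm with few defeats must be unlikely to become a candidate shortly before the budget runs out.
4. Up to three arms can have exactly one defeat. Only one of them may contribute to the leading term of the error.

### 5.2 MATCHES AND TOURNAMENTS

A *match* is a sequence of fresh duels between two arms. Each arm is assigned a positive number that it *needs*. An arm needing $x$ wins as soon as it has won $\lceil x/\lambda\rceil$ more duels than its opponent. The *margin* of the match is $\lambda$ times the final lead of the winner. We count margins rather than duels, since a duel adds at least $\kappa/\lambda$ to the expected lead of the better arm.

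A *knockout at level $x$* arranges its participants in uniformly random order. In round $r=1,2,\dots$, the remaining arms are paired consecutively, and an unpaired last arm advances. Both arms of each pair need $x+r\ln2$, and the loser is eliminated.

**Lemma 5.1.** *The following hold conditionally on the past.*

*(a) A match ends almost surely. If the worse arm needs $x$, it wins with probability at most $e^{-x}$.*

*(b) In a knockout at level $x$ among $p$ arms, a given arm is eliminated by a worse arm with probability at most $e^{-x}$, for every initial order. The total margin is at most $(p-1)(x+\ln4+\lambda)$.*

Let $d_i$ be the number of arms better than $i$. The next lemma allows us to sum over all arms without losing a factor $m$.

**Lemma 5.2.** *For $y>0$, we have $\sum_i e^{-yd_i}\le1+2/y$. If there is no CW, then $\sum_i e^{-y(d_i-1)}\le3+2/y$, and at most three arms have $d_i=1$.*

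### 5.3 AUDITED CHAMPION SAMPLING

The algorithm has a target $\Gamma\ge\ln(4/\alpha)$. Let $\delta$ be the least multiple of $\lambda$ with $\delta\ge\varepsilon+\Gamma/\sqrt m$. For integers $s\ge0$, put $x_s=4\ln(1/\varepsilon)+s\delta$, and define
$$n_0=\min\{s:x_s\ge\ln(1/\alpha)+2\varepsilon\},\qquad n=\min\{s:x_s\ge\Gamma-\ln4+8\delta\},$$
$$L=2x_n+\ln(20mn).$$
A further parameter $b\in\{0,n-2\}$ sets the minimum duration of a verification. There are three components.

**Search.** The search maintains one *leader*. Every other arm has a *witness*, which is an arm that appears to be better than it.

- Step $0$ is a knockout at level $x_0$ among all arms. The survivors of its first $\lceil\frac12\log_2m\rceil$ rounds are called *seeded*.
- In step $s\ge1$, every arm other than the leader plays its witness. The arm needs $2x_s$ and the witness needs $\delta$. The arms that defeat their witnesses then join the leader in a knockout at level $2x_s$.

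In each knockout, the winner becomes the leader and has no witness. Each loser takes the arm that eliminated it as its witness. Nothing else changes witnesses.

**Turns.** The arm under verification is the *champion*, and its period in office is its *reign*. The arms challenge the champion in cyclic order. The counter $k$ of turns is never reset, so a new champion continues the cycle where the last one left it.

**Audits.** When an arm $j$ is *nominated* for the first time, it is audited. Later nominations have no effect. Let $s$ be the latest search step. First, if $j$ has a witness, it plays that witness and needs $2x_{s+1}$. Then it replays each turn that it has lost, against the same opponent, and needs $\delta$ each time. All its opponents in the audit need $L$. At its first defeat, $j$ is *discarded* and the audit ends. If it wins every match, it becomes *live*.

Discarded arms never become live again, but they still take part in the search and still take their turns. The *clock* is $s+\lfloor k/m\rfloor$, where $s$ is the latest search step.

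**Algorithm 1: Audited Champion Sampling (ACS).** Set $k=0$. For $s=0,1,2,\dots$:

1. Perform search step $s$ and nominate the leader.
2. If two arms are live, they play a *playoff* match in which both need $L$. Discard the loser.
3. If an arm $i$ is live, it becomes the champion. Repeat:
   - (a) If the clock is at least $n$ and the reign has lasted at least $bm$ turns, **return** $i$.
   - (b) Increase $k$ by one and let $j\in[m]$ satisfy $j\equiv k \pmod m$. This is a turn of $j$. If $j\ne i$, play a match in which $j$ needs $L$. The champion needs $2\delta$ if $j$ is seeded and $\delta$ otherwise.
   - (c) If $j$ wins this match, discard $i$, nominate $j$ and go to line 4.
4. If the clock exceeds $n_0$, **return** $\neg\mathrm{CW}$.

At most one arm is live at the start of an iteration, so the algorithm is well defined. The search, the turns, the audits and the seeding provide properties 1–4 of Section 5.1, in this order.

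### 5.4 THE FIXED-BUDGET SCENARIO

Take $\Gamma=\Lambda$ and $b=0$, and return $\neg\mathrm{CW}$ if the budget is exhausted before ACS stops.

**Theorem 5.3.** *For all $m\ge2$, $h\in(0,h_0)$, $\beta\in(0,1]$ and sufficiently small $\alpha$, this version of ACS solves $\mathcal P^{m,h,\alpha,\beta}$ with a budget $N$ satisfying*
$$\frac\kappa mN\le\Lambda+\varepsilon+c\lambda+\frac{C\Lambda}{\sqrt m}.$$

### 5.5 THE EXPECTED SAMPLE COMPLEXITY

Without a budget, a late champion can be given a full verification. This is the role of the choice $b=n-2$.

**Theorem 5.4.** *Under the assumptions of Theorem 5.3,*
$$\frac\kappa mN_{\exp}(\alpha,\beta)\le\max\Big\{\ln\frac4\alpha,\ (1-\alpha)\ln\frac1\beta+C\Big\}+\varepsilon+c\lambda+\frac{C\Lambda}{\sqrt m}.$$

Since $\varepsilon$ is arbitrary, Theorems 4.1, 5.3 and 5.4 give the following expansions.

**Corollary 5.5.** *Let $\gamma\to0$ and $\ln(1/\gamma)=o(\sqrt m)$. Uniformly in $h\in(0,h_0)$,*
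$$N_{\max}(\gamma,\gamma)=\frac m\kappa\Big(\ln\frac1\gamma+\ln\ln\frac1\gamma+\ln4+o(1)+O(h)\Big),$$
$$N_{\exp}(\gamma,\gamma)=\frac m\kappa\Big(\ln\frac1\gamma+\Theta(1)\Big).$$

The theorems also apply outside this regime. Whenever $m\to\infty$ and $\gamma\to0$, at any relative speed, both quantities equal $(1+o(1))m\ln(1/\gamma)/\kappa$. For all $m\ge2$, $h<1/2$ and $\gamma\le1/2$, ACS needs a budget of only $O(mh^{-2}\ln\gamma^{-1})$, after decreasing $h$ and $\gamma$ to suitable constants if necessary.

## 6 OTHER CW-RELATED PROBLEMS

For $\beta=1$ there is no requirement on the decision when no CW exists. Hence $N_{\max}(\alpha,1)$ is the budget needed for identification under the promise of a CW. Table 1 lists what our theorems give for this and other choices of $\beta$.

**Table 1:** Sample complexity in units of $m/\kappa$, up to $o(1)+O(h)$, as $\alpha\to0$ with $\Lambda=o(\sqrt m)$.

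| Problem | Criterion | Complexity |
|---|---|---|
| Identification | budget | $\ln(4/\alpha)$ |
| Testification, $\beta\ge\alpha\ln(1/\alpha)$ | budget | $\ln(4/\alpha)$ |
| Testification, $\beta\le\alpha\ln(1/\alpha)$ | budget | $\ln(4/\beta)+\ln\ln(1/\alpha)$ |
| Testification, $\alpha=o(\beta)$ | expectation | $\ln(4/\alpha)$ |
| Testification, $\beta=O(\alpha)$ | expectation | $(1-\alpha)\ln(1/\beta)+O(1)$ |

Thus, to this accuracy, a learner with a budget can test the CW assumption at no extra cost down to the level $\beta=\alpha\ln(1/\alpha)$, and no further.

## 7 CONCLUSION

We have determined the budget for CW testification through its third term, and the expected sample complexity up to an additive $O(m/\kappa)$. Three questions remain open. For $\alpha=\beta$, we do not know the value of the bounded term in the expected sample complexity. For fixed $h$, integer thresholds leave an uncertainty of $O(h)$ in the constant $\ln4$. Finally, our expansions require $\ln(1/\gamma)=o(\sqrt m)$, and for much smaller $\gamma$ we obtain only the leading term as $m\to\infty$.

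## A PROOFS FOR SECTION 4

In all three theorems it suffices to obtain $c\varepsilon$ in place of $\varepsilon$. We use the Azuma–Hoeffding inequality in the following form. If each of $N$ martingale increments lies conditionally in an interval of length $2\lambda$, their sum is at least $y>0$ with probability at most $\exp(-y^2/(2\lambda^2N))$.

In this appendix we consider only relations $q_{i,j}=1/2+\sigma_{ij}h$ with signs $\sigma_{ij}=-\sigma_{ji}\in\{\pm1\}$, and algorithms that meet the requirements on these relations. To deduce Theorem 4.1, apply the resulting bounds with $h'\in(h,h_0)$ and let $h'\downarrow h$.

Under $\mathbb P_0$, the signs $\sigma_{ij}$, $i<j$, are independent and uniform. Let $\mathbb P_i$ be $\mathbb P_0$ conditioned on $i$ being the CW. Put $\bar{\mathbb P}=\frac1m\sum_i\mathbb P_i$, and write $i^*$ for the CW.

### A.1 SHORT LISTS MISS THE CW

**Lemma A.1.** *Let $m\ge4$, $K=\lfloor\sqrt m\rfloor$ and $t\ge2$. Suppose that an algorithm stops at a time $\tau$ with $\kappa\,\mathbb E_0\tau\le mt$ and returns a set $S$ of at most $K$ arms. Then*
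$$\bar{\mathbb P}(i^*\notin S)\ge4\exp\Big(-t-c\,\frac{\ln t}t-c\,\frac{t+\ln m}{\sqrt m}\Big).$$

*Proof.* By enlarging $S$, we may assume that $|S|=K$. Put $\rho=K/m\le1/2$ and $\mu=\bar{\mathbb P}(i^*\notin S)$.

Let $X_{ij}$ be $\lambda$ times the number of wins minus the number of losses of $i$ against $j$ up to time $\tau$. As a function of the signs, the likelihood of the observations is proportional to $\prod_{i<j}e^{\sigma_{ij}X_{ij}/2}$. So, given the observations and the algorithm's randomness, the signs are independent under $\mathbb P_0$, with means
$$u_{ij}=\tanh(X_{ij}/2).$$
By Bayes' formula, the observations have density $W_i=\prod_{j\ne i}(1+u_{ij})$ under $\mathbb P_i$ with respect to $\mathbb P_0$. Thus
$$\mathbb E_0W_i=1,\qquad \mu=\frac1m\,\mathbb E_0\sum_{i\notin S}W_i.$$

Given the signs, each duel increases $\sum_{i<j}\sigma_{ij}X_{ij}$ by $\kappa$ in conditional expectation. Wald's identity gives $\mathbb E_0\sum_{i<j}u_{ij}X_{ij}=\kappa\,\mathbb E_0\tau\le mt$. Define
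$$I(u)=(1+u)\ln(1+u)+(1-u)\ln(1-u),\qquad J=\frac1m\,\mathbb E_0\sum_{i<j}I(u_{ij}).$$
The function $I$ is even, increases on $[0,1]$ to $\ln4$, and satisfies $I(u)\ge u^2$. Since $\ln(1-u_{ij}^2)=I(u_{ij})-u_{ij}X_{ij}$, we get
$$\mathbb E_0\sum_i\ln W_i=\mathbb E_0\sum_{i<j}\ln(1-u_{ij}^2)\ge m(J-t).$$

Jensen's inequality gives $\mathbb E_0\sum_{i\in S}\ln W_i\le K\ln(1/\rho)$. Applied to the arms outside $S$, it then gives
$$\ln\frac\mu{1-\rho}\ge\frac{J-t-\rho\ln(1/\rho)}{1-\rho}.$$
As $J\ge0$, it follows that
$$\ln\mu\ge J-t-c\,\frac{t+\ln m}{\sqrt m}.\tag{3}$$
We may assume $J\le\ln4$ and $\mu\le4e^{-t}$, since otherwise we are done. It remains to prove that $J\ge\ln4-c\rho-c\ln t/t$.

Put $U_i=\sum_{j\ne i}u_{ij}$ and $V_i=\sum_{j\ne i}u_{ij}^2$. For $j\ne l$, conditional independence gives $\mathbb E_0[u_{ij}u_{il}]=\mathbb E_0[\sigma_{ij}\sigma_{il}]=0$. Therefore
$$\frac1m\sum_i\mathbb E_0U_i^2=\frac1m\sum_i\mathbb E_0V_i\le2J\le3.\tag{4}$$

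Call $i$ *refuted* if $u_{ij}\le-1+t^{-2}$ for some $j$. For $u\ge-1+t^{-2}$ we have $\ln(1+u)\ge u-8u^2\ln t$. Indeed, use $\ln(1+u)\ge u-u^2$ if $u\ge-1/2$, and $\ln(1+u)\ge-2\ln t$ otherwise. An unrefuted arm therefore satisfies
$$-\ln W_i\le|U_i|+8V_i\ln t.$$
By (4) and Markov's inequality, the expected fraction of arms that are unrefuted and have $W_i\le e^{-t/2}$ is at most $c\ln t/t$. The expected fraction with $W_i>e^{-t/2}$ is at most $\rho+\mu e^{t/2}\le\rho+4e^{-t/2}$. So the expected fraction of refuted arms is at least $1-\rho-c\ln t/t$.

A pair can refute only one of its two arms. When it does, it has $I(u_{ij})\ge I(1-t^{-2})\ge\ln4-c\ln t/t$. This proves the bound on $J$, and (3) completes the proof. ∎

### A.2 PROOF OF THEOREM 4.1

We may assume $m\ge m_0(\varepsilon)$, since for smaller $m$ the claims hold trivially when $C$ is large. Put $a=\ln(4/\alpha)$ and $\Delta=\varepsilon+ca/\sqrt m$, with $c$ from Lemma A.1. For large enough $t_0=t_0(\varepsilon)$ and $m_0$, that lemma gives
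$$\bar{\mathbb P}(i^*\notin S)\ge4e^{-t-\Delta}\qquad(t_0\le t\le a).\tag{5}$$
For large enough $m_0$ and sufficiently small $\alpha$, we also have
$$\Delta+t_0+1\le(1-e^{-\varepsilon})\ln(1/\alpha).\tag{6}$$

**Step 1: the dependence on $\alpha$.** Suppose that a solution has worst-case expected sample complexity at most $mt/\kappa$ with $t<a-\Delta$. By (6), we may increase $t$ so that $t_0\le t<a-\Delta$. Let $S$ consist of the returned arm, if there is one. Then (5) gives $\alpha\ge4e^{-t-\Delta}>\alpha$, a contradiction. Hence
$$\frac\kappa mN_{\max}\ge\frac\kappa mN_{\exp}\ge a-\Delta.\tag{7}$$

**Step 2: the dependence on $\beta$ in expectation.** If $\mathbf Q$ has CW $i$, let $\mathbf Q^j$ be obtained by reversing the pair $\{i,j\}$. Fix a relation $\mathbf Q_\circ$ with CW $1$ in which the other $m-1\ge3$ arms have no CW among themselves. No $\mathbf Q_\circ^j$ has a CW.

Let $T_j$ count the duels between $1$ and $j$. The change-of-measure inequality [Kaufmann et al., 2016, Lemma 1] states in this case that
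$$\kappa\,\mathbb E_{\mathbf Q_\circ}T_j\ge d_{\rm KL}\big(\mathbb P_{\mathbf Q_\circ}(\mathbf D=1),\ \mathbb P_{\mathbf Q_\circ^j}(\mathbf D=1)\big).$$
Since $d_{\rm KL}(p,q)\ge p\ln(1/q)-\ln2$, the right side is at least $(1-\alpha)\ln(1/\beta)-\ln2$. Summing over $j$ and using (7) proves (2).

**Step 3: the dependence on $\beta$ with a budget.** Consider a solution with budget $N$. By adding duels whose results are ignored, assume that it makes exactly $N$ duels. Put $B=\kappa N/m$. We may assume $B\le\Lambda$. By (7), it suffices to prove
$$B\ge\ln\frac{4\ln(1/\alpha)}\beta-c\varepsilon-\frac{C\Lambda}{\sqrt m}.\tag{8}$$

Let $\mathbf Q$ have CW $i^*$. Let $N'$ be the number of duels involving $i^*$, and put $Y=\kappa(N-N')/m\ge0$. Evaluate the $X_{ij}$ at time $N$, and set $y=\lambda\sqrt{2N\ln(1/\alpha)}\le C\sqrt m\,\Lambda$. By correctness and Azuma–Hoeffding, the event
$$G=\Big\{\mathbf D=i^*,\ \sum_{j\ne i^*}X_{i^*j}\le\kappa N'+y\Big\}$$
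has probability at least $1-2\alpha$. On $G$, the average of the $m-1$ numbers $X_{i^*j}$ is at most $B-Y+C\Lambda/\sqrt m$. The likelihood ratio of $\mathbf Q^j$ to $\mathbf Q$ is $e^{-X_{i^*j}}$, so convexity gives
$$\frac1{m-1}\sum_{j\ne i^*}\mathbb P_{\mathbf Q^j}(\mathbf D=i^*)\ge e^{-B-C\Lambda/\sqrt m}\ \mathbb E_{\mathbf Q}[\mathbf 1_Ge^Y].\tag{9}$$

Suppose first that $\beta<2^{2-m}$. Applying (9) to $\mathbf Q_\circ$ gives $B\ge\ln(1/\beta)-1-C\Lambda/\sqrt m$. In this case $\Lambda\ge m\ln2$, so $1+\ln(4\ln(1/\alpha))\le c\sqrt\Lambda\le c\Lambda/\sqrt m$. This proves (8).

Now suppose that $\beta\ge2^{2-m}$, and average (9) over $\mathbf Q$ drawn from $\bar{\mathbb P}$. The only possible CW of $\mathbf Q^j$ is $j$, and $j$ is its CW with probability $2^{2-m}$. Hence
$$(1+\alpha)\beta\ge\beta+2^{2-m}\alpha\ge e^{-B-C\Lambda/\sqrt m}\ \bar{\mathbb E}[\mathbf 1_Ge^Y].\tag{10}$$

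Put $t_1=\ln(1/\alpha)-\Delta$, which is at most $B$ by (7). For $t\in[t_0,t_1]$, let $S$ be the set of arms involved in more than $2N/K$ of the first $\lfloor mt/\kappa\rfloor$ duels. Then $|S|\le K$. If $i^*\notin S$, then $Y\ge t-\zeta$, where
$$\zeta=\kappa/m+2B/K\le C\Lambda/\sqrt m.$$
Thus (5) gives $\bar{\mathbb P}(G\cap\{Y+\zeta\ge t\})\ge4e^{-t-\Delta}-2\alpha$. Integrating and using (6),
$$\bar{\mathbb E}[\mathbf 1_Ge^{Y+\zeta}]\ge\int_{t_0}^{t_1}e^t\big(4e^{-t-\Delta}-2\alpha\big)\,dt\ge4e^{-\Delta}\big(t_1-t_0-\tfrac12\big)\ge4e^{-\Delta-\varepsilon}\ln\frac1\alpha.$$
Substitution in (10) proves (8), and hence (1). ∎

## B PROOFS FOR SECTION 5.2

*Proof of Lemma 5.1.* (a) The lead of the worse arm is a random walk with negative drift, so the match ends. This arm wins a duel with probability $q<1/2-h$, so $qe^\lambda+(1-q)e^{-\lambda}\le1$. The exponential of $\lambda$ times its lead is therefore a nonnegative supermartingale starting at $1$. It reaches $e^x$ with probability at most $e^{-x}$.

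(b) The probability in question is at most $\sum_{r\ge1}e^{-x}2^{-r}=e^{-x}$. After $r\ge0$ rounds, $\lceil p/2^r\rceil-1\le(p-1)/2^r$ matches remain. So the round numbers of the $p-1$ matches sum to at most $2(p-1)$. A match in round $r$ has margin at most $x+r\ln2+\lambda$. ∎

*Proof of Lemma 5.2.* Sort the numbers $d_i$ as $d_{(1)}\le\dots\le d_{(m)}$. Counting pairs among the first $r$ arms gives $rd_{(r)}\ge\binom r2$, so $d_{(r)}\ge\lfloor r/2\rfloor$. The claims follow from $\sum_{d\ge1}e^{-yd}\le1/y$, using $d_{(1)}\ge1$ if there is no CW. ∎

## C ANALYSIS OF ACS

Fix $\mathbf Q\in\mathcal Q_m^h$. For sufficiently small $\alpha$, the definitions give
$$1\le n_0\le n-3,\qquad x_n+\ln4\le\Gamma+9\delta,\qquad n\le\sqrt m+9,$$
$$\delta\le\varepsilon+\lambda+\Gamma/\sqrt m\le C\Gamma,\qquad 2n\delta\le L\le C(\Gamma+\ln m),\qquad 20mn\,e^{-L}\le\alpha^2.\tag{11}$$
Put $\eta_s=\sum_{r>s}e^{-x_r}$. Since $e^{-x_0}=\varepsilon^4$ and $\delta\ge\varepsilon$,
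$$\eta_0\le\varepsilon^3,\qquad\sum_{s\ge0}e^{-x_s/2}\le3\varepsilon.\tag{12}$$

An *operation* is a search step or a turn, together with any nomination and playoff that follow it. The clock is $0$ after the first operation and increases by at most one in each later operation. Let $g_i$ be the clock value at which $i$ becomes the champion, with $g_i=\infty$ if this never happens. Each arm has at most one reign.

By line 4, every search step has index at most $n_0+1$, and every finite $g_i$ is at most $n_0+1$. The final clock value $\ell^*$ therefore satisfies
$$n_0<\ell^*\le\max\{n,\ n_0+1+b\}<2n.$$
In particular, ACS plays a bounded number of matches and stops almost surely. Each arm has at most $2n$ turns, and no arm ever needs more than $L$.

Call a witness *false* if it is worse than its arm. Let $\mathcal F_0$ be generated by search step $0$. Let $\chi_i^0$ indicate that $i$ has a false witness after this step, and set
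$$\psi_i=e^{x_0}\chi_i^0+\eta_0.$$
Lemma 5.1 and (12) give $\mathbb E\psi_i\le1+\varepsilon$.

### C.1 LATE CHAMPIONS ARE RARE

Let $H_i(\ell)$ be the event that the clock reaches $\ell$ and that $i$ has not been nominated by the end of the first operation at which it does so.

**Lemma C.1.** *If $i$ is the CW, then $\mathbb P(H_i(\ell))\le(1+\varepsilon)e^{-x_\ell}$ for all $\ell\ge0$. For every arm $i$ and every $\ell\ge2$,*
$$\mathbb P(\ell\le g_i<\infty\mid\mathcal F_0)\le\psi_i\,e^{-x_{\ell-2}}.\tag{13}$$

*Proof.* Consider the end of an operation at which $i$ has not yet been nominated. Then $i$ has a witness and has lost all its turns. Let $\chi$ indicate that its witness is false. Let $z^+$ and $z^-$ count the turns that it has lost to worse and to better champions, respectively. With $s$ the latest search step, put
$$\Psi=(e^{x_s}\chi+\eta_s)\,e^{\delta z^+}.$$
Set $\Psi=0$ once $i$ has been nominated. After the first operation, $\Psi\le\psi_i$.

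We claim that $\Psi$ is a supermartingale. To have a false witness after step $s+1$, arm $i$ must either lose to its current false witness or be eliminated by a worse arm in the knockout. This has conditional probability at most $e^{-\delta}\chi+e^{-2x_{s+1}}$, and
$$e^{x_{s+1}}\big(e^{-\delta}\chi+e^{-2x_{s+1}}\big)+\eta_{s+1}=e^{x_s}\chi+\eta_s.$$
In a turn against a worse champion, $i$ loses with probability at most $e^{-\delta}$. A loss multiplies $\Psi$ by $e^\delta$, and a win sets it to zero. Other turns do not increase $\Psi$. This proves the claim.

Stop when the clock first equals $\ell$, or at termination if that is earlier. Then $\mathbb E[\Psi\mid\mathcal F_0]\le\psi_i$. On $H_i(\ell)$, arm $i$ has had at least $\lfloor k/m\rfloor$ turns, so
$$s+z^++z^-\ge\ell.$$
If $i$ is the CW, then $\chi=1$ and $z^-=0$, so $\Psi\ge e^{x_\ell}$ on $H_i(\ell)$. The first assertion follows.

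For a general arm, we bound the conditional probability on $H_i(\ell)$ that it later becomes live. If $\chi=0$, it must first defeat its present witness, in a search step or in the first match of its audit. In these successive attempts it needs $2x_{s+1},2x_{s+2},\dots$, so it succeeds with probability at most $e^{-x_s}\eta_s$. Whatever the value of $\chi$, it must afterwards win $z^-$ replays against better arms. So it becomes live with conditional probability at most
$$(\chi+e^{-x_s}\eta_s)\,e^{-\delta z^-}=\Psi\,e^{-x_s-\delta(z^++z^-)}\le\Psi\,e^{-x_\ell}.$$
Hence $\mathbb P(H_i(\ell),\,g_i<\infty\mid\mathcal F_0)\le\psi_ie^{-x_\ell}$.

Finally, the clock advances by at most one between the first nomination of an arm and the start of its reign. Thus $\ell\le g_i<\infty$ implies $H_i(\ell-2)$, which gives (13). ∎

### C.2 ERROR PROBABILITIES

**Lemma C.2.** *If there is a CW, ACS fails to return it with probability at most $e^{-\varepsilon}\alpha+\alpha^2$.*

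*Proof.* The CW $i^*$ can be discarded only in its audit, its playoff or its reign. These comprise at most $(2n+1)+1+2nm\le20mn$ matches, and its opponent needs $L$ in each. By (11), it is discarded with probability at most $\alpha^2$.

If it is not discarded and $H_{i^*}(n_0)$ does not occur, then it becomes live while the clock is at most $n_0$. It then becomes the champion in the same or the next iteration and is returned. By Lemma C.1, $\mathbb P(H_{i^*}(n_0))\le(1+\varepsilon)e^{-2\varepsilon}\alpha\le e^{-\varepsilon}\alpha$. ∎

Let $d_i^+\ge d_i$ count the arms better than $i$, with seeded arms counted twice. This number is $\mathcal F_0$-measurable. We use two facts about a reign of $i$.

**(R1)** Given the past at its start, the champion survives $rm$ turns with probability at most $e^{-\delta rd_i^+}$. This follows from Lemma 5.1, since each arm has $r$ of these turns.

**(R2)** If $i$ is still the champion when the clock equals $\ell$, it has survived at least $(\ell-g_i-1)m$ turns. This holds because $s$ does not change during a reign.

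**Lemma C.3.** *If there is no CW, ACS returns an arm with probability at most $4e^{-\Gamma}\ln(1/\alpha)$.*

*Proof.* Fix $i$, condition on $\mathcal F_0$, and write $d=d_i^+\ge1$. Put $\phi(g)=e^{-\delta d(n-g-1)}$. By (R1) and (R2),
$$\mathbb P(\mathbf D=i\mid\mathcal F_0)\le\mathbb E\big[\mathbf 1_{\{g_i<\infty\}}\phi(g_i)\mid\mathcal F_0\big].$$
For $g\le n_0+1$, telescoping gives $\phi(g)\le\phi(1)+(1-e^{-\delta d})\sum_{\ell=2}^{n_0+1}\mathbf 1_{\{g\ge\ell\}}\phi(\ell)$. Apply (13) and substitute $j=n-\ell-1$:
$$\mathbb P(\mathbf D=i\mid\mathcal F_0)\le e^{-\delta d(n-2)}+\psi_i\,e^{-x_{n-3}}(1-e^{-\delta d})\sum_{j=n-n_0-2}^{n-3}e^{-\delta(d-1)j}.$$
The first term is at most $\varepsilon^{-4}e^{-x_{n-3}}e^{-\delta(d-1)}$. The sum has $n_0$ terms, all with $j\ge1$. If $d=1$, its product with $1-e^{-\delta d}$ is at most $n_0\delta$. If $d\ge2$, this product is at most $2e^{-\delta(d-1)}$, because $1-e^{-\delta d}\le2(1-e^{-\delta(d-1)})$.

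Now use $d\ge d_i$, take expectations and sum over $i$. Lemma 5.2 gives
$$\mathbb P(\mathbf D\in[m])\le e^{-x_{n-3}}\Big(n_0\delta\sum_i\mathbb E\big[\psi_i\mathbf 1_{\{d_i^+=1\}}\big]+C\Big).\tag{14}$$

Only arms with $d_i=1$ contribute to this sum, and there are at most three of them. All but at most one are worse than another such arm. Consider an arm $i$ with $d_i=1$ whose unique better arm $j$ has $d_j=1$. Then $d_i^+=1$ requires $j$ to be unseeded.

The rounds that determine the seeding take place within blocks of at most $2\sqrt m$ consecutive positions. So $j$ can be unseeded only if it shares a block with its unique better arm, or if $\chi_j^0=1$. The first event depends only on the initial order and has probability at most $4/\sqrt m$. Given the order, $\mathbb P(\chi_i^0=1)\le e^{-x_0}$. Also, $i$ and $j$ are eliminated in different matches, so
$$\mathbb P(\chi_i^0=\chi_j^0=1)\le\sum_{r,r'\ge1}e^{-2x_0}2^{-r-r'}=e^{-2x_0}.$$
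Using $\Gamma\ge4$, we conclude that
$$\mathbb E\big[\psi_i\mathbf 1_{\{d_i^+=1\}}\big]\le\frac4{\sqrt m}+e^{-x_0}+\eta_0\le\delta.$$
The sum in (14) is therefore at most $1+\varepsilon+2\delta\le e^{3\delta}$.

The definition of $n_0$ gives $n_0\delta\le\ln(1/\alpha)+\delta\le e^\delta\ln(1/\alpha)$. For sufficiently small $\alpha$, the constant in (14) is at most $\varepsilon\ln(1/\alpha)$. So (14) is at most
$$e^{-x_{n-3}+5\delta}\ln(1/\alpha)=e^{-x_n+8\delta}\ln(1/\alpha)\le4e^{-\Gamma}\ln(1/\alpha).\qquad∎$$

### C.3 THE TOTAL MARGIN

Let $M$ be the sum of the margins of all matches played by ACS.

**Lemma C.4.** *There is a number $M_0=m(\Gamma+c\delta)+C\sqrt m\,\Gamma$ such that the random variable*
$$M+2L-m\delta(\ell^*-n)^+$$
*has expectation at most $M_0$, and is at most $M_0$ with probability at least $1-\alpha^2$.*

*Proof.* The search does not use the results of other matches. For the analysis, let it continue after ACS has stopped. Let $F_s$ be the number of arms with a false witness after step $s$. Let $R_s$ be the number of arms that defeat their witnesses in step $s$.

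Fix $z\ge1$. If each of at most $m$ successive matches is won by the worse arm with conditional probability at most $p$, then the number $W$ of such wins satisfies $\mathbb Ez^W\le e^{(z-1)mp}$. Hence $\mathbb Ez^{F_0}\le\exp((z-1)me^{-x_0})$. A false witness is retained with conditional probability at most $e^{-\delta}$, so
$$\mathbb E[z^{F_s}\mid\text{past}]\le\big(1+(z-1)e^{-\delta}\big)^{F_{s-1}}\exp\big((z-1)me^{-2x_s}\big).$$
By induction on $s$, simultaneously for all $z\ge1$,
$$\mathbb Ez^{F_s}\le\exp\Big((z-1)me^{-x_s}\Big(1+\sum_{r=1}^se^{-x_r}\Big)\Big)\le\exp\big(2(z-1)me^{-x_s}\big).$$

Now $R_s$ is at most $F_{s-1}$ plus the number of arms that defeat a better witness. Thus $\mathbb Ez^{R_s}\le\exp(3(z-1)me^{-x_{s-1}})$. Taking $z=e^{x_{s-1}/2}$ gives
$$\mathbb E\exp(x_{s-1}R_s/2)\le\exp\big(3me^{-x_{s-1}/2}\big).$$
By Jensen's and Markov's inequalities, the bound $x_{s-1}R_s\le6me^{-x_{s-1}/2}+2L$ holds in expectation and with probability at least $1-e^{-L}$. We have $x_1R_1\le x_0R_1+m\delta$, and $x_s\le2x_{s-1}$ for $s\ge2$. By (11) and (12),
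$$\sum_{s=1}^nx_sR_s\le m\delta+36\varepsilon m+4nL\tag{15}$$
holds in expectation and with probability at least $1-\alpha^2$.

We now add up the margins. Each is at most $L+\lambda\le2L$.

- Search step $0$ contributes at most $m(x_0+\ln4+\lambda)$.
- Search step $s\ge1$ contributes at most $m\delta+R_s(4x_s+\ln4+2\lambda)\le m\delta+7x_sR_s$. Here we use that $\delta$ is a multiple of $\lambda$.
- There are at most $2\sqrt m$ seeded arms. With $k$ the final number of turns, the turns won by champions contribute at most $\lceil k/m\rceil(m+2\sqrt m)\delta$.
- Each of the at most $n$ iterations has at most one playoff, one defeat of a champion and two audits. An audit contributes at most $2L+2n\delta+2L\le5L$. These matches contribute at most $14nL$ in total.

Consequently,
$$M\le m(x_{\ell^*}+\ln4+2\delta)+7\sum_{s=1}^nx_sR_s+(14n+2\sqrt m)L.$$
By (11), $x_{\ell^*}+\ln4\le\Gamma+9\delta+\delta(\ell^*-n)^+$, and
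$$(n+\sqrt m)L\le C\sqrt m(\Gamma+\ln m)\le\varepsilon m+C\sqrt m\,\Gamma.$$
Together with (15) and $\varepsilon\le\delta$, this proves the lemma. ∎

To convert margins into duels, let $Z_t$ be $\lambda$ times the number of the first $t$ duels won by the better arm, minus $\lambda$ times the number won by the worse arm. Continue with arbitrary duels after termination. The increments of $Z$ are $\pm\lambda$ and have conditional mean at least $\kappa$. A completed match contributes at most its margin to $Z_t$, and an unfinished one at most $2L$. Thus
$$Z_t\le M+2L\qquad(t\le T).\tag{16}$$

### C.4 PROOF OF THEOREM 5.3

Take $\Gamma=\Lambda$ and $b=0$. Then $\ell^*\le n$. Set the budget to
$$N=\big\lceil(M_0+C'\sqrt m\,\Lambda)/\kappa\big\rceil,$$
where $C'$ depends only on $\varepsilon$ and $h_0$. Since $M_0\le Cm\Lambda$ and $\lambda^2\le C\kappa$, we have $\lambda^2N\le C(1+C')m\Lambda$, with $C$ independent of $C'$. For large enough $C'$, Azuma–Hoeffding gives
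$$\mathbb P(Z_N\le M_0)\le\exp\Big(-\frac{C'^2m\Lambda^2}{2\lambda^2N}\Big)\le e^{-2\Lambda}\le\alpha^2.$$
By (16) and Lemma C.4, the untruncated algorithm satisfies $\mathbb P(T>N)\le2\alpha^2$.

If a CW exists, Lemma C.2 bounds the error of the truncated algorithm by $e^{-\varepsilon}\alpha+3\alpha^2$. This is at most $\alpha$ for sufficiently small $\alpha$. If no CW exists, truncation causes no error, and Lemma C.3 bounds the error by $4e^{-\Lambda}\ln(1/\alpha)\le\beta$. Finally, the bound on $\delta$ in (11) gives
$$\frac\kappa mN\le\Lambda+c\varepsilon+c\lambda+\frac{C\Lambda}{\sqrt m}.\qquad∎$$

### C.5 PROOF OF THEOREM 5.4

Suppose first that $\alpha\le\beta$. Run ACS without truncation, with $b=n-2$ and
$$\Gamma=\max\{\ln(4/\alpha),\ \ln(20\varepsilon^{-4}/\beta)\}\le C\Lambda.$$
If a CW exists, the error is at most $\alpha$ by Lemma C.2. Otherwise, note that $\delta b=x_n-x_0-2\delta\ge\ln(5/\beta)\ge1$. By (R1) and Lemma 5.2, an arm is returned with probability at most
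$$\sum_ie^{-\delta bd_i}\le5e^{-\delta b}\le\beta.$$

Next we bound the final clock value. Let $\ell\ge n$ and suppose that $\ell^*>\ell$. The clock first reaches $\ell$ in a turn. After this turn, some champion $i$ is still in office and has reigned for fewer than $bm$ turns. By (R2), $g_i\ge\ell-b=\ell-n+2$. Since $g_i\le n_0+1\le n-2$, this champion has also survived at least $m$ turns. Now (13), (R1) and Lemma 5.2 give
$$\mathbb P(\ell^*>\ell)\le(1+\varepsilon)\,e^{-x_{\ell-n}}\sum_ie^{-\delta d_i}\le2(1+2/\varepsilon)\,e^{-x_{\ell-n}}.$$
Summing over $\ell\ge n$ and using (12), we get $\mathbb E(\ell^*-n)^+\le4\varepsilon^3(1+2/\varepsilon)\le1$.

By optional stopping, (16) and Lemma C.4,
$$\kappa\,\mathbb E\min\{T,t\}\le\mathbb EZ_{\min\{T,t\}}\le M_0+m\delta$$
for every $t$. Letting $t\to\infty$ gives
$$\frac\kappa m\,\mathbb ET\le\Gamma+c\varepsilon+c\lambda+\frac{C\Gamma}{\sqrt m}.\tag{17}$$
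As $\alpha\ln(1/\beta)\le\beta\ln(1/\beta)\le1$, this proves the theorem for $\alpha\le\beta$.

If $\beta<\alpha$, return $\neg\mathrm{CW}$ immediately with probability $\alpha-\beta$. Otherwise run the algorithm above with both error parameters equal to $\beta$. The two error probabilities are then at most $\alpha$ and $\beta$. The bound (17) applies to this run with $\Gamma=\ln(20\varepsilon^{-4}/\beta)\le C\Lambda$, and it is multiplied by $1-\alpha+\beta$. Since
$$(1-\alpha+\beta)\,\Gamma\le(1-\alpha)\ln(1/\beta)+C,$$
the theorem follows. ∎
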